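# Common Random Numbers in Particle Filters. The Exact Rate of Variance Explosion for Policy Gradients in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Finite-Difference (FD) estimate, with step $h$, of the policy gradient in a Partially Observable Markov Decision Process whose policy is fed by a bootstrap filter with $N$ particles. When the two runs share their random numbers, the variance has been stated to be $O(1/(Nh))$. We show that the answer depends on how the multinomial indices are generated. We consider a fixed horizon of at least four steps and a smooth, non-degenerate model with compact spaces and positive likelihood. If each index is found by inverting the cumulative weights at an independent uniform number, without sorting, the variance due to the filter has exact order $\min\{\sqrt N/h,\ 1/(Nh^2)\}$ as $N\to\infty$ and $h\to0$. For small steps it therefore *increases* with the number of particles. We give an asymptotic equivalent at all relative speeds of $N$ and $h$, including the critical scale $h\asymp N^{-3/2}$. Generating the same indices in law by rejection restores the bound $O(1/(Nh))$.

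**Key-words:** Partially Observable Markov Decision Problems, particle filtering, common random numbers, finite differences, resampling

## 1 Introduction

We work with a Partially Observable Markov Decision Problem (POMDP) given by a simulator. The **state process** and the **observation process** satisfy
$$X_1\sim\mu,\qquad X_{t+1}=F(X_t,A_t,U_t),\qquad Y_t=G(X_t,V_t).$$
The noises are independent with law $\nu$, and $Y_t$ has density $g(X_t,\cdot)$ given $X_t$. The **action** is $A_t=\pi_\theta(b_t(f))$, where $b_t$ is the **belief state**, $f$ is a vector of features, and $\theta$ is a real parameter. The performance $J(\theta)$ is the expectation of $\sum_{t=1}^n r(X_t)$. In practice $b_t$ is replaced by a **Particle Filter** (PF) with $N$ particles.

The simplest estimate of $\partial J(\theta)$ runs the system at $\theta\pm h$ with **common random numbers** and averages the difference quotient over $M$ episodes. Coquelin, Deguest and Munos (2008) point out that resampling makes each run discontinuous in $\theta$. They give the order $N^{-1}M^{-1}h^{-1}$ for the variance, and this explosion motivates their common-indices method.

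The factor $h^{-1}$ is the usual one for a discontinuous simulation (Glasserman, 2003, Section 7.1). That argument, however, says nothing about $N$. With more particles the discontinuities become smaller, but also more frequent. We therefore ask: *do more particles really reduce the variance explosion?*

For the textbook way of drawing the indices, they do not. As $\theta$ varies, jumps occur at a rate of order $N^{3/2}$. Each jump begins with a single index, yet it changes a positive fraction of all indices one step later, and so moves the return by order $N^{-1/2}$. For small $h$ the variance is of order $\sqrt N/(Mh)$, which exceeds the stated rate by a factor $N^{3/2}$.

It is well known that a small change in the weights may replace an ancestor by an unrelated neighbor in the list, see e.g. (Jacob et al., 2016, Section 2.1). Earlier works respond by changing the coupling. Some sort the particles (Malik & Pitt, 2011; Deligiannidis et al., 2018), and others resample the two populations jointly (Chopin & Singh, 2015; Jacob et al., 2016; Jasra et al., 2017; Sen et al., 2018).

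The closest theory is that of Jasra and Yu (2018). They give central limit theorems for a fixed pair of models under independent, maximal and one-dimensional sorted couplings. Those couplings are functions of the empirical measures. Unsorted inversion depends on the order of the list, and its transition is only visible when $h$ decreases with $N$. To our knowledge, neither its variance nor its critical scale has been determined before.

Section 2 describes the two runs and the assumptions. Our contribution is in Section 3.1, where we obtain the exact asymptotic variance under inversion. Section 3.2 shows that a known rejection sampler achieves the rate $1/(Nh)$. Section 4 verifies the assumptions on a simple problem. The proofs are in the appendices.

## 2 Particle Filters with common random numbers

### 2.1 Simulation of the two runs

Let $\omega$ collect the noises $(U_t,V_t)$ of the controlled system, excluding those of the filter. At $t=1$, $F$ is understood as a function of the noise alone that generates $\mu$.

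> **Algorithm 1.** One run with parameter $\theta$
>
> For $t=1$ to $n$:
>
> 1. **System:** set $X^N_t=F(X^N_{t-1},A^N_{t-1},U_{t-1})$ and $Y^N_t=G(X^N_t,V_t)$.
> 2. **Transition:** set $\tilde x^i_t=F(x^i_{t-1},A^N_{t-1},u^i_{t-1})$, with $u^i_{t-1}$ i.i.d. of law $\nu$. Compute normalized weights $w^i_t\propto g(\tilde x^i_t,Y^N_t)$.
> 3. **Selection:** draw i.i.d. indices $k^i_t$ with law $w_t^{1:N}$, and set $x^i_t=\tilde x_t^{k^i_t}$.
> 4. **Action:** set $A^N_t=\pi_\theta\big(\frac1N\sum_i f(x^i_t)\big)$.
>
> Return $J^N_\omega(\theta)=\sum_t r(X^N_t)$.

Selection **by inversion** means
$$k^i_t=\min\{j:\ w^1_t+\dots+w^j_t\ge\xi^i_t\},$$
with $\xi^i_t$ i.i.d. uniform on $[0,1]$. Neither the particles nor the uniform numbers are sorted.

Two runs, marked $+$ and $-$, use the parameters $\theta\pm h$ and share all random numbers. We set
$$\Delta=J^N_\omega(\theta+h)-J^N_\omega(\theta-h),\qquad I^N_h=\Delta/(2h).$$
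Except in Corollary 3, probabilities are conditional on $\omega$. Thus $\mathrm{Var}_\omega$ is the variance due to the filter.

**(A1)** The state, observation and action spaces are compact convex subsets of Euclidean spaces, and $\theta$ is interior to a compact parameter interval. The maps $F,G,g,f,r,\pi$ are $C^2$ in their arguments other than the noise, including $\theta$. Their derivatives of order at most two are bounded uniformly in the noise. Finally, $0<g_0\le g\le1$.

The horizon $n$ is fixed. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $N$, $h$ or $\omega$.

### 2.2 Sensitivities of the exact closed loop

Let $X_t,Y_t,A_t,b_t$ and $J_\omega(\theta)$ refer to the system driven along $\omega$ by the exact filter. Let $\eta_t$ be the predictive distribution, and put
$$W_t(x)=\frac{g(x,Y_t)}{\eta_t(g(\cdot,Y_t))},\qquad F_t(x,u)=F(x,A_t,u),\qquad P_a\phi(x)=\int\phi(F(x,a,u))\,\nu(du).$$
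Then $b_t=W_t\eta_t$ and $\eta_{t+1}=b_tP_{A_t}$. We need two further quantities.

**The cost of exchanging a particle.** Start from $\lambda_n=\nabla r(X_n)$ and $\tilde\psi_n=0$, and define for $t=n-1,\dots,1$
$$
\begin{aligned}
\beta_t&=\partial_a\big[\lambda_{t+1}F(X_t,a,U_t)+b_t(P_a\tilde\psi_{t+1})\big]_{a=A_t},\\
\psi_t&=P_{A_t}\tilde\psi_{t+1}+\beta_t\nabla\pi_\theta(b_t(f))\,f,\qquad \tilde\psi_t=W_t\,(\psi_t-b_t(\psi_t)),\\
\lambda_t&=\nabla r(X_t)+\lambda_{t+1}\partial_xF(X_t,A_t,U_t)+\eta_t\big(\tilde\psi_t\,\partial_y\log g(\cdot,Y_t)\big)\,\partial_xG(X_t,V_t).
\end{aligned}\tag{1}
$$
Gradients are row vectors. The function $\psi_t$ is the first-order influence of a selected particle on the return (Lemma 4). Set
$$\ell_t(x,x')=(\psi_t(x)-\psi_t(x'))^2+\mathrm{Var}_{u\sim\nu}\big[\tilde\psi_{t+1}(F_t(x,u))-\tilde\psi_{t+1}(F_t(x',u))\big],$$
and $c_t=b_t^{\otimes2}(\ell_t)$.

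**The sensitivity of the weights.** Consider the chain $x_1\sim\mu$, $x_{t+1}=F_t(x_t,u_t)$. Write $\langle\cdot\rangle_t$ for expectation under its law reweighted by $\prod_{q\le t}W_q(x_q)$. Starting from $\dot x_1=\dot X_1=0$, define
$$
\begin{aligned}
\dot A_t&=(\partial_\theta\pi_\theta)(b_t(f))+\nabla\pi_\theta(b_t(f))\,\langle\nabla f(x_t)\dot x_t\rangle_t,\\
\dot x_{t+1}&=\partial_xF(x_t,A_t,u_t)\,\dot x_t+\partial_aF(x_t,A_t,u_t)\,\dot A_t,
\end{aligned}\tag{2}
$$
and define $\dot X_{t+1}$ likewise with $(X_t,U_t)$. These are derivatives with frozen indices and no likelihood ratio. Set
$$\chi_t=\partial_x\log g(x_t,Y_t)\,\dot x_t+\partial_y\log g(x_t,Y_t)\,\partial_xG(X_t,V_t)\dot X_t,$$
$$\sigma_t^2=\big\langle W_t(x_t)^2(\chi_t-\langle\chi_t\rangle_t)^2\big\rangle_{t-1}.$$

Our non-degeneracy assumptions are the following.

**(A2)** For $1\le t\le n-2$ and $\nu$-almost every $u$, the law of $W_{t+1}(F_t(x,u))$ under $x\sim\eta_t$ has no atom.

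**(A3)** $n\ge4$, $\sigma_2>0$, and $c_3+\dots+c_{n-1}>0$.

Assumption (A2) says that different ancestors lead to different weights. Assumption (A3) says that the first action affects the weights and that the filter affects the return.

## 3 The variance of the naive FD estimate

### 3.1 Selection by inversion

We first describe the mechanism informally. Say that slot $i$ **splits** at time $t$ if $k_t^{i,+}\ne k_t^{i,-}$. Scale the weights to have mean one, so that each run cuts $(0,N]$ into $N$ cells.

1. Before any split, corresponding cell lengths differ by order $h$. The boundaries are displaced along a Brownian bridge of size $h\sqrt N$, so about $hN^{3/2}$ slots split.
2. One split changes one length by order one at the next step. Almost all boundaries then move by order one, and a positive fraction of the slots split.
3. At the following step the boundaries move by order $\sqrt N$. The two runs then select asymptotically independent ancestors.

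To state the result, let $(Z_j)_{j\in\mathbb Z}$ be i.i.d. with law $\eta_t$. Tile the line by consecutive cells $Q_j$ of length $W_t(Z_j)$, with $Q_0=(0,W_t(Z_0)]$. For continuous $\phi$ define
$$L_t(\phi,\delta)=\mathbb E\sum_j|Q_0\cap(Q_j+\delta)|\,\phi(Z_0,Z_j).\tag{3}$$
This describes the pair selected by a common point when the boundaries are displaced by $\delta$.

The change of weight caused by a split is
$$\zeta_t(x,x',u)=W_{t+1}(F_t(x',u))-W_{t+1}(F_t(x,u)).$$
Let $\zeta^1,\zeta^2,\dots$ be i.i.d. copies of $\zeta_t$ under $\eta_t\otimes\eta_t\otimes\nu$, and let $\alpha_1,\alpha_2,\dots$ be independent uniform numbers. The displacement and the total cost produced by $k$ first splits at time $t$ are
$$\mathcal D_{t,k}(\alpha)=\sum_{l=1}^k\zeta^l\,(\mathbf 1_{\alpha_l\le\alpha}-\alpha),\qquad H_t(k)=\int_0^1\mathbb E\,L_{t+1}(\ell_{t+1},\mathcal D_{t,k}(\alpha))\,d\alpha+\sum_{q=t+2}^{n-1}c_q.$$
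Finally, let $B$ be a standard Brownian bridge, with $\|B\|_1=\int_0^1|B|$. For $s,\gamma\ge0$, and with $0^0=1$, put
$$m_{t,k}(s)=\mathbb E\Big[e^{-s\sigma_t\|B\|_1}\frac{s^{k-1}(\sigma_t\|B\|_1)^k}{k!}\Big]\prod_{q=2}^{t-1}\mathbb E\,e^{-s\sigma_q\|B\|_1},$$
$$v(s)=s\sum_{t=2}^{n-2}\sum_{k\ge1}m_{t,k}(s)H_t(k),\qquad v_2(\gamma)=\int_0^1\mathbb E\,L_2(\ell_2,\gamma\sigma_2B(\alpha))\,d\alpha.$$

Our main result is proved in Appendices A to C.

**Proposition 1 (Exact rate of explosion).** *Assume (A1), and fix $\omega$ satisfying (A2) and (A3). With selection by inversion, as $N\to\infty$ and $h\to0$ at arbitrary relative speeds,*
$$\mathrm{Var}_\omega[I^N_h]\sim\frac{v(2hN^{3/2})+v_2(2hN^{1/2})}{4Nh^2}\asymp\min\Big\{\frac{\sqrt N}{h},\frac1{Nh^2}\Big\}.$$
*In particular, with $\kappa=\sqrt{\pi/32}\,\sum_{t=2}^{n-2}\sigma_tH_t(1)>0$,*
$$
\mathrm{Var}_\omega[I^N_h]\sim
\begin{cases}
\kappa\sqrt N/(2h)&\text{if }h\ll N^{-3/2},\\
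(c_3+\dots+c_{n-1})/(4Nh^2)&\text{if }N^{-3/2}\ll h\ll N^{-1/2},\\
(c_2+\dots+c_{n-1})/(4Nh^2)&\text{if }N^{-1/2}\ll h\ll1.
\end{cases}
$$

For a given small $h$, the variance thus grows like $\sqrt N$ until $N$ is of order $h^{-2/3}$. It is then of order $h^{-4/3}$, and decreases like $1/N$ only afterwards.

When $h\gg N^{-3/2}$, the equivalent is unchanged if the two runs use *independent* numbers $\xi^i_t$ at all times $t\ge3$ (see the end of Appendix C). Sharing these numbers does not even improve the leading constant. This is the relevant range in practice. Balancing a squared bias $h^4$ against a variance $1/(NMh^2)$ gives $h\asymp(NM)^{-1/6}$, which reaches $N^{-3/2}$ only when $M$ is of order $N^8$.

### 3.2 Selection by rejection

The avalanche is caused by inversion, and not by the multinomial law. The next procedure produces indices with the same law, using on average at most $1/g_0$ proposals per slot.

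> **Algorithm 2.** Selection by rejection
>
> Attach to each $(t,i)$ its own stream of i.i.d. pairs $(j,\xi)$, uniform on $\{1,\dots,N\}\times[0,1]$ and shared by the runs.
>
> Let $k^i_t$ be the first $j$ in the stream for which $\xi\le g(\tilde x^j_t,Y^N_t)$.

Rejection resampling is studied by Murray et al. (2016). Sharing the proposals is the correlated sampling idea of Kleinberg and Tardos (2002). The following bound is a closed-loop counterpart of the estimates for maximally coupled indices in (Jasra et al., 2017).

**Proposition 2.** *Under (A1), selection by rejection gives $\mathrm{Var}_\omega[I^N_h]\le C/(Nh)$ for all $N$ and all admissible $h$.*

Two implementations whose individual runs have identical laws therefore have FD variances in a ratio of order at least $N^{3/2}$ when $h\ll N^{-3/2}$.

We now let $\omega$ be random. Write $I^{N,M}_h$ for the average over $M$ independent episodes, and use a bar for averages over $\omega$.

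**Corollary 3.** *Assume (A1), and assume (A2) and (A3) for almost every $\omega$. With inversion, as $N\to\infty$ and $h\to0$,*
$$M\,\mathrm{Var}[I^{N,M}_h]=(1+o(1))\,\frac{\bar v(2hN^{3/2})+\bar v_2(2hN^{1/2})}{4Nh^2}+O(1).$$
*In particular, $\mathrm{Var}[I^{N,M}_h]\sim\bar\kappa\sqrt N/(2Mh)$ if $h\ll N^{-3/2}$. With rejection, $M\,\mathrm{Var}[I^{N,M}_h]\le C+C/(Nh)$.*

Proposition 2 and Corollary 3 are proved in Appendix D.

## 4 An example

Consider a regulation problem in which states, observations and actions lie in $[-1,1]$. The initial state and the transition noise are uniform on this interval, and
$$F(x,a,u)=\frac{x+a+u}3,\qquad g(x,y)=\frac{2+xy}4,\qquad f(x)=x,\qquad r(x)=-x^2.$$
The policy is $\pi_\theta(m)=-\theta m$ with $0<\theta<1$, the map $G(x,\cdot)$ is the quantile function of $g(x,\cdot)$, and $n\ge4$.

Assumption (A1) holds. Each $\eta_t$ has a density, and $x\mapsto g(F_t(x,u),Y_{t+1})$ is injective when $Y_{t+1}\ne0$. Hence (A2) holds almost surely.

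For (A3), we have $b_1(f)=Y_1/6$, so $\dot x_2=\dot X_2=-Y_1/18$ and
$$\chi_2=-\frac{Y_1}{18}\,\frac{Y_2+x_2\,\partial_xG}{2+x_2Y_2},\qquad \partial_xG=\frac{1-Y_2^2}{2(2+X_2Y_2)}.$$
This is constant in $x_2$ only if $Y_1=0$ or $Y_2^2(2+X_2Y_2)=1-Y_2^2$. Both events are null, so $\sigma_2>0$ almost surely. Moreover $\psi_{n-1}(x)=2\theta X_nx/3$, so $c_{n-1}>0$ almost surely. The rate $\sqrt N/(Mh)$ therefore occurs in this one-dimensional problem.

Our results do not cover growing horizons, stratified or systematic selection, or inversion with sorted uniform numbers. They also exclude unbounded models, such as the robot experiment of Coquelin et al. (2008).

## A Reduction to one pair of particles

Let $\eta^N_t$ and $b^N_t$ be the empirical measures before and after selection. Following Del Moral (2004), introduce the local errors
$$\tilde e_t(\phi)=\eta^N_t(\phi)-b^N_{t-1}(P_{A^N_{t-1}}\phi),\qquad e_t(\phi)=b^N_t(\phi)-\sum_jw^j_t\phi(\tilde x^j_t),$$
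with $\tilde e_1=\eta^N_1-\mu$.

An **error variable** $R$ is $C$ times a sum of at most $C$ absolute values of local errors of the two runs, evaluated at deterministic functions bounded by $C$. It may change from line to line. Given the past, a local error is an average of $N$ independent, centered, bounded variables. Hence $R\le C$ and $\mathbb ER^4\le CN^{-2}$.

By forward induction, $X_t$, $Y_t$, $A_t$, $\eta_t(\phi)$ and $b_t(\phi)$ are Lipschitz in $\theta$ for Lipschitz $\phi$. By backward induction in (1), $\psi_t$ and $\tilde\psi_t$ are bounded in $C^2$, and are Lipschitz in $\theta$ for the $C^1$ norm.

**Lemma 4.** *Compare each run with the exact system at the same parameter. For $\phi$ with Lipschitz norm at most $C$, the differences $(\eta^N_t-\eta_t)\phi$, $(b^N_t-b_t)\phi$, $X^N_t-X_t$, $Y^N_t-Y_t$ and $A^N_t-A_t$ are $O(R)$. Moreover,*
$$J^N_\omega-J_\omega=\sum_{t<n}\big[\tilde e_t(\tilde\psi_t)+e_t(\psi_t)\big]+O(R^2).\tag{4}$$

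*Proof.* We have the identities
$$(\eta^N_{t+1}-\eta_{t+1})\phi=\tilde e_{t+1}(\phi)+b^N_t(P_{A^N_t}\phi)-b_t(P_{A_t}\phi),$$
$$(b^N_t-b_t)\phi=e_t(\phi)+\frac{\eta^N_t\big(g(\cdot,Y^N_t)(\phi-b_t\phi)\big)}{\eta^N_t(g(\cdot,Y^N_t))}.$$
The last numerator vanishes when $(\eta^N_t,Y^N_t)$ is replaced by $(\eta_t,Y_t)$, and the denominator is at least $g_0$. The first assertion follows by induction, since $F$, $G$ and $\pi$ are Lipschitz.

Put $\Xi_t=\lambda_t(X^N_t-X_t)+(\eta^N_t-\eta_t)\tilde\psi_t$. Taylor expansion of the two identities gives, up to $O(R^2)$,
$$\Xi_{t+1}=\tilde e_{t+1}(\tilde\psi_{t+1})+\lambda_{t+1}\partial_xF\,(X^N_t-X_t)+(b^N_t-b_t)\psi_t,$$
$$(b^N_t-b_t)\psi_t=e_t(\psi_t)+(\eta^N_t-\eta_t)\tilde\psi_t+\eta_t(\tilde\psi_t\,\partial_y\log g)\,\partial_xG\,(X^N_t-X_t).$$
Each discarded term is bounded by a product of two differences covered by the first assertion. By (1),
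$$r(X^N_t)-r(X_t)+\Xi_{t+1}=\Xi_t+e_t(\psi_t)+\tilde e_{t+1}(\tilde\psi_{t+1})+O(R^2).$$
Sum over $t<n$, using $\Xi_1=\tilde e_1(\tilde\psi_1)$ and $\Xi_n=r(X^N_n)-r(X_n)+O(R^2)$. ∎

Let $\mathcal E$ be the difference between the sums in (4) for the two runs. Let $\mathcal F_t$ contain everything generated before selection at time $t$. Given $\mathcal F_t$, the $N$ pairs of indices are i.i.d. We write $p_t$ for the conditional probability that a given slot splits, and $\Gamma_t$ for the conditional law of $(x^{i,-}_t,x^{i,+}_t)$.

Let $T$ be the first $t<n$ at which some slot splits, with $T=\infty$ if there is none. With shared numbers, $T\ge2$. On $\{T\ge t\}$, corresponding particles, states, observations, actions and scaled weights $Nw^j$ computed before selection $t$ differ by $O(h)$.

**Lemma 5.** *Let $\mathcal S_t\subset\mathcal F_t$ be $\sigma$-fields for which $\{T\ge t\}$ and all local errors preceding $e_t$ are measurable. Suppose that $\mathbb E[p_t|\mathcal S_t]\le\rho/N$ on $\{T\ge t\}$, where $\rho\ge hN$. With $\rho_1=\min(\rho,1)$,*
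$$\mathbb P(T<\infty)\le C\rho_1,\qquad\mathbb E[R^4;T<\infty]\le C\rho_1N^{-2},\tag{5}$$
$$\mathrm{Var}_\omega(\Delta-\mathcal E)\le C\rho_1N^{-2},\tag{6}$$
$$N\,\mathrm{Var}_\omega\Delta=\sum_{t<n}\mathbb E\,\Gamma_t(\ell_t)+O(h+\rho_1N^{-1/2})=O(\rho_1).\tag{7}$$

*Proof.* The event $\{T<\infty\}$ is the union of the events $\Omega_{t,i}=\{T\ge t,\text{ slot }i\text{ splits at }t\}$. Each has probability at most $\rho/N$.

Let $e$ be a local error. If it precedes $e_t$, conditioning on $\mathcal S_t$ gives $\mathbb E[e^4;\Omega_{t,i}]\le C\rho N^{-3}$. If it is $e_t$, condition on $\mathcal F_t$ and on the draw of slot $i$. That slot contributes $O(1/N)$, and the other terms remain independent and centered, so the same bound holds. If $e$ comes later, condition on its past. Summing over $(t,i)$, and using the unconditional bounds when $\rho\ge1$, proves (5).

By (4), the variable $\Delta-\mathcal E-[J_\omega(\theta+h)-J_\omega(\theta-h)]$ is $O(R^2)$. On $\{T=\infty\}$ it is also $O(h)$. Its second moment is thus at most $C\rho_1N^{-2}+C\min(h^2,N^{-2})$. Since $\rho\ge hN$, this proves (6).

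The transition and selection increments of $\mathcal E$ are orthogonal martingale differences. The conditional variance of the selection increment, multiplied by $N$, is the variance of $\psi^+_t(x')-\psi^-_t(x)$ under $\Gamma_t$. The mean of this function is $O(h)$ on $\{T\ge t\}$, and $O(h+R)$ always.

For the next transition increment, the corresponding quantity is
$$\frac1N\sum_i\mathrm{Var}_u\big[\tilde\psi^+_{t+1}(F(x^{i,+}_t,A^{N,+}_t,u))-\tilde\psi^-_{t+1}(F(x^{i,-}_t,A^{N,-}_t,u))\big].$$
It differs from the average of the second term of $\ell_t(x^{i,-}_t,x^{i,+}_t)$ by $O(h+R)$. On $\{T>t\}$ both are $O(h^2)$. The initial transition contributes $O(h^2)$. Therefore
$$N\,\mathbb E\mathcal E^2=\sum_t\mathbb E\,\Gamma_t(\ell_t)+O\big(h+\mathbb E[R;T<\infty]\big).$$
By (5) and Hölder's inequality, the last expectation is $O(\rho_1N^{-1/2})$. The sum is at most $Ch^2+C\,\mathbb P(T<\infty)=O(\rho_1)$. Combining these facts with (6) and the triangle inequality for standard deviations gives (7). ∎

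## B Inversion of a list in random order

For each $N$, take $N$ deterministic items and list them in uniformly random order. Item $j$ carries two states $z^\pm_j$ and two lengths in $[g_0,1/g_0]$. Each family of lengths sums to $N$ and defines consecutive cells $Q^\pm_j$ of $(0,N]$. Put
$$d_j=|Q^+_j|-|Q^-_j|,\qquad D_i=\sum_{j\le i}d_j,\qquad S^2=\sum_jd_j^2,$$
$$\Gamma(\phi)=\frac1N\sum_i\Upsilon_i,\qquad\Upsilon_i=\sum_j|Q^-_i\cap Q^+_j|\,\phi(z^-_i,z^+_j).$$
Let $\Gamma^{\ne}$ be the part of $\Gamma$ with $j\ne i$, and let $p$ be its mass.

A partial sum of any numbers $a_j$ in random order has variance at most $\sum a_j^2$. Also, a point that selects different indices lies between two corresponding boundaries. Hence
$$\mathbb ED_i^2\le S^2,\qquad p\le\frac1N\sum_i|D_i|,\qquad\mathbb Ep^2\le S^2.\tag{8}$$

Throughout this appendix we assume that:

- the empirical laws of the $z^-_j$ and of the $z^+_j$ both converge weakly to $\eta$;
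- $\max_j\big||Q^\pm_j|-W(z^\pm_j)\big|\to0$, where $W$ is continuous with values in $[g_0,1/g_0]$;
- $W$ has an atomless law under $\eta$.

Set $b=W\eta$, and define $L$ as in (3). We call the lists **aligned** if $\frac1N\sum_j|z^+_j-z^-_j|\to0$.

We use two classical results.

**Sampling without replacement** (Billingsley, 1968, Theorem 24.1). If $\max_j|d_j|/S\to0$, the process $D_{\lfloor N\alpha\rfloor}/S$ converges weakly to the Brownian bridge.

**Key renewal theorem** (Feller, 1971, Section XI.1). Lay i.i.d. cells of length $W(Z)$, $Z\sim\eta$, from the origin. Since $W$ is non-arithmetic with mean one, the state attached to the cell covering a distant point converges in law to $b$. This is the theorem applied to the function $a\mapsto\mathbb E[\phi(Z);W(Z)\ge a]$, which has bounded variation and bounded support.

The function $L(\phi,\cdot)$ is bounded and continuous. The renewal theorem and a direct computation give, respectively,
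$$\lim_{|\delta|\to\infty}L(\phi,\delta)=b^{\otimes2}(\phi),\qquad L(\phi,\delta)=|\delta|\,\eta^{\otimes2}(\phi)\quad\text{if }|\delta|\le g_0\text{ and }\phi(z,z)\equiv0.\tag{9}$$

**Lemma 6.** *Let $\phi$ be continuous.*

*(i) If the lists are aligned and $S$ is bounded, then $\Gamma(\phi)-\frac1N\sum_iL(\phi,D_i)\to0$ in probability.*

*(ii) If $S\to\infty$, then $\mathbb E\,\Gamma(\phi)\to b^{\otimes2}(\phi)$.*

*(iii) Suppose that the lists are aligned, $\gamma\to0$, $S/\gamma\to\sigma\in[0,\infty)$ and $\max_j|d_j|=o(\gamma)$. Then $p/\gamma$ converges in law to $\sigma\|B\|_1$, and $[\Gamma^{\ne}(\phi)-p\,\eta^{\otimes2}(\phi)]/\gamma\to0$ in probability.*

*Proof.* We start with an averaging property. Fix $k$ and a bounded continuous $\Phi$. Let $\delta_i$ depend on the first $i$ items, with uniformly bounded second moments. Then
$$\frac1N\sum_{i\le N-k}\Big[\Phi(\delta_i;z^-_{i+1},\dots,z^-_{i+k})-\eta^{\otimes k}(\Phi(\delta_i;\cdot))\Big]\to0\quad\text{in }L^1.\tag{10}$$
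To see this, center the $i$-th value of $\Phi$ by its conditional mean given the first $i$ items. The centered terms are orthogonal when their indices differ by at least $k$, so their average tends to zero.

For $i\le(1-\varepsilon)N$, the variance bound above shows that the empirical law of the remaining items tends to $\eta$ in probability, uniformly in $i$. The conditional mean is then close to $\eta^{\otimes k}(\Phi(\delta_i;\cdot))$, uniformly for $\delta_i$ in a compact set. Tightness of the $\delta_i$, followed by $\varepsilon\to0$, gives (10).

(i) Fix $K$ and an integer $k>(K+1)/g_0$. For all but $o(N)$ indices $i$, the differences $z^+_j-z^-_j$ and $d_j$ are $o(1)$ throughout the window $|j-i|\le k$.

For such an $i$, suppose that $|D_{i-k-1}|\le K$. Only cells of this window can then meet $Q^-_i$. Up to $o(1)$, $\Upsilon_i$ equals the sum in (3), restricted to $|j|\le k$, with $Z_j=z^-_{i+j}$ and $\delta=D_{i-k-1}$. That sum is a bounded continuous function of its arguments, and its mean is $L(\phi,\delta)$ for $|\delta|\le K$. Apply (10). By (8), the omitted indices contribute $O(S^2/K^2)$ in mean. Let $K\to\infty$.

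(ii) Fix $\alpha\in(0,1)$ and $i=\lceil N\alpha\rceil$. By dominated convergence, it suffices to prove $\mathbb E\Upsilon_i\to b^{\otimes2}(\phi)$. The $d_j$ are bounded, so the bridge limit applies. Hence $|D_i|\to\infty$ in probability, while $|D_i|/\sqrt N$ is tight.

Reveal the first $i$ items, and suppose that $D_i<0$. Any point $\xi\in Q^-_i$ lies at distance $|D_i|+O(1)$ beyond the end of $Q^+_i$. Fix a large $K$, and continue revealing items until the $+$ cells first pass $\xi-K$. With probability tending to one, this uses $o(N)$ further items and leaves a distance in $[K-1/g_0,K]$ to $\xi$.

The rule is a stopping time. The unrevealed items are therefore still in uniform order, and their empirical law still tends to $\eta$. So the next $\lceil K/g_0\rceil$ states $z^+$ are asymptotically i.i.d. with law $\eta$.

Since $W$ has no atom, a given distance is almost surely not a cell boundary in this limit. The conditional law of the $+$ state covering $\xi$ thus approaches its counterpart in the i.i.d. tiling. By compactness, this is uniform in the remaining distance. Letting $K\to\infty$, applying the renewal theorem and integrating over $\xi$, we obtain
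$$\mathbb E\big[\Upsilon_i-|Q^-_i|\,b(\phi(z^-_i,\cdot));\ D_i<0\big]\to0.$$
Reading the list backwards gives the same statement on $\{D_{i-1}>0\}$. With probability tending to one, exactly one of these two events holds. Finally, $\mathbb E[|Q^-_i|\,b(\phi(z^-_i,\cdot))]\to b^{\otimes2}(\phi)$.

(iii) If $\sigma=0$, both claims follow from (8). Otherwise $D_{\lfloor N\alpha\rfloor}/\gamma$ converges weakly to $\sigma B$. In particular $\max_i|D_i|<g_0$ with probability tending to one, and then
$$\Gamma^{\ne}(\phi)=\frac1N\sum_{i<N}\big[(D_i)_+\,\phi(z^-_{i+1},z^+_i)+(D_i)_-\,\phi(z^-_i,z^+_{i+1})\big].$$
Taking $\phi=1$ gives the first claim. For the second, replace $D_i$ by $D_{i-1}$ and $z^+$ by $z^-$. This changes the sum by $o(\gamma)$ in probability. Then apply (10) with $\delta_i=D_i/\gamma$, truncated at a large level. The truncation can be removed because $\max_i|D_i|/\gamma$ is tight. ∎

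## C Proof of Proposition 1

Put $\gamma=2h\sqrt N$ and $s=N\gamma$.

**Step 1: the particles are in random order.** For $t\ge2$, let $\mathcal S_t$ be generated by $\mathcal F_{t-1}$ and the *unordered* collection of pairs $(\xi^i_{t-1},u^i_{t-1})$. Take $\mathcal S_1=\mathcal F_1$.

Permuting these pairs permutes the particles of time $t$ in both runs. It leaves unchanged the actions, the observations, the local errors preceding $e_t$, and the numbers of earlier splits. Thus, given $\mathcal S_t$, the items $(\tilde x^{j,\pm}_t,Nw^{j,\pm}_t)$ form a list in uniformly random order. Write $S_t$ for its value of $S$.

On $\{T\ge t\}$ we have $S_t\le C\gamma$. By (8), Lemma 5 applies with $\rho=Cs$, and gives
$$N\,\mathrm{Var}_\omega\Delta=\sum_{t=2}^{n-1}\mathbb E\,\Gamma_t(\ell_t)+o(s\wedge1).\tag{11}$$

By Lemma 4 and (A2), the standing assumptions of Appendix B hold in probability with $(\eta,W)=(\eta_t,W_t)$, for $2\le t<n$. We apply Lemma 6 conditionally on $\mathcal S_t$, passing to subsequences along which its assumptions hold almost surely.

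We also have
$$(S_t/\gamma-\sigma_t)\,\mathbf 1_{T\ge t}\to0\quad\text{in probability.}\tag{12}$$
Indeed, before the first split, the differences between the runs divided by $2h$ are bounded. By Taylor's formula they satisfy (2) up to $O(h)$, with the quantities of the $-$ run in place of the exact ones.

Carry these quotients along with the particles of the $-$ run. Apply the conditional law of large numbers at each transition and selection. By induction, on $\{T\ge t\}$, the empirical law of particles and quotients before selection tends to the law of $(x_t,\dot x_t)$ under $\langle\cdot\rangle_{t-1}$. If $\chi^j$ is the difference quotient of the $j$-th log-likelihood, then
$$\frac{d_j}{2h}=Nw^{j,-}_t\Big(\chi^j-\sum_lw^{l,-}_t\chi^l\Big)+O(h).$$
Squaring and averaging over $j$ proves (12).

**Step 2: decoupling persists.** For $2\le t\le n-2$, let $\hat\ell_t(x,x')=\int\zeta_t(x,x',u)^2\,\nu(du)$. By (A2), $\zeta_t$ has no atom under $\eta_t^{\otimes2}\otimes\nu$. So $\hat\ell_t$ is positive almost everywhere for $\eta_t^{\otimes2}$, and for the equivalent measure $b_t^{\otimes2}$. It vanishes on the diagonal.

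By Lemma 4, the list at time $t+1$ satisfies, uniformly in $i$,
$$d_i=\zeta_t(x^{i,-}_t,x^{i,+}_t,u^i_t)+O(h+R).\tag{13}$$
The triples in (13) are i.i.d. given $\mathcal F_t$. Therefore
$$S_{t+1}^2/N-\Gamma_t(\hat\ell_t)\to0\quad\text{in probability.}\tag{14}$$

Suppose that $S_t\to\infty$ in probability, and apply Lemma 6(ii) to $\phi_\varepsilon=(1-\hat\ell_t/\varepsilon)_+$. We have $b_t^{\otimes2}(\phi_\varepsilon)\to0$ as $\varepsilon\to0$, and $\Gamma_t(\hat\ell_t)\ge\varepsilon(1-\Gamma_t(\phi_\varepsilon))$. Hence $\Gamma_t(\hat\ell_t)$ is bounded away from zero in probability, and (14) gives $S_{t+1}\to\infty$. By induction and Lemma 6(ii), for any $2\le t<n$,
$$S_t\to\infty\text{ in probability}\quad\Longrightarrow\quad\mathbb E\,\Gamma_q(\ell_q)\to c_q\ \text{ for }t\le q<n.\tag{15}$$
Both (14) and (15) remain valid after conditioning on events of $\mathcal S_t$ under which error variables still tend to zero.

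It suffices to prove the proposition along sequences for which $s\to s_*$ and $\gamma\to\gamma_*$ in $[0,\infty]$.

**Step 3: the first splits when $s_*<\infty$.** Here $\gamma\to0$. Let $\Pi_t$ be the number of slots that split at time $t$. Given $\mathcal F_t$, it is binomial with mean $Np_t=s\,p_t/\gamma$, and the split pairs are i.i.d. with law $\Gamma^{\ne}_t/p_t$.

On $\{T\ge t\}$, Lemma 6(iii) applies by (12). It shows that $\mathbb P(\Pi_t=0|\mathcal S_t)$ tends to the constant $\mathbb Ee^{-s_*\sigma_t\|B\|_1}$. For $k\ge1$ we have $s^{-1}\mathbb P(\Pi_t=k|\mathcal F_t)\le p_t/\gamma$, which is bounded in $L^2$ on this event by (8). The Poisson limit of the binomial law and uniform integrability give
$$s^{-1}\,\mathbb P(T=t,\Pi_t=k)\to m_{t,k}(s_*).\tag{16}$$
This includes $s_*=0$. When the limit is positive, the second claim of Lemma 6(iii) shows that the $k$ split pairs, conditioned on this event, are asymptotically i.i.d. with law $\eta_t^{\otimes2}$. Large $k$ are uniformly negligible, since $\mathbb E[\Pi_t;T\ge t]\le Cs$.

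**Step 4: the avalanche when $s_*<\infty$.** Fix $t\le n-2$ and $k$ with $m_{t,k}(s_*)>0$, and condition on $\{T=t,\Pi_t=k\}\in\mathcal S_{t+1}$. Error variables still tend to zero, by (5) and (16).

The two actions at time $t$ differ by $O(h+k/N)$. At time $t+1$, each unsplit slot therefore satisfies
$$|z^+_j-z^-_j|+|d_j|\le C(h+k/N).$$
So the lists are aligned and $S_{t+1}$ is bounded. Since $\sum_jd_j=0$, we may write
$$D_i=\sum_jd_j\,(\mathbf 1_{j\le i}-i/N).$$
The unsplit slots contribute a centered partial sum with second moment at most $CN(h+k/N)^2$, which tends to zero. The split slots have asymptotically independent uniform positions. By (13), their $d_j$ converge in law to $\zeta^1,\dots,\zeta^k$.

Thus $D_{\lceil N\alpha\rceil}$ converges in law, in $L^2[0,1]$, to $\mathcal D_{t,k}$. By Lemma 6(i),
$$\Gamma_{t+1}(\phi)\ \Longrightarrow\ \int_0^1L_{t+1}(\phi,\mathcal D_{t,k}(\alpha))\,d\alpha.\tag{17}$$
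Near $\alpha=0$ we have $\mathcal D_{t,k}(\alpha)=-\alpha\sum_l\zeta^l$, and this sum is almost surely nonzero. By (9), the limit in (17) is almost surely positive whenever $\phi\ge0$ vanishes on the diagonal and $\eta_{t+1}^{\otimes2}(\phi)>0$.

If $t+2<n$, take $\phi=\hat\ell_{t+1}$. Then (14) gives $S_{t+2}\to\infty$, and (15) applies. Together with (17) for $\phi=\ell_{t+1}$, this shows that the conditional expectation of $\sum_{q>t}\Gamma_q(\ell_q)$ tends to $H_t(k)$.

The remaining contributions to (11) satisfy, without conditioning,
$$\mathbb E[\Gamma_q(\ell_q);T\ge q]\le C(h^2+\gamma)=o(s).$$
Using (16), we conclude that
$$s^{-1}N\,\mathrm{Var}_\omega\Delta\to\sum_{t=2}^{n-2}\sum_{k\ge1}m_{t,k}(s_*)H_t(k).\tag{18}$$

**Step 5: the case $s_*=\infty$.** At time 2 the lists are aligned, $\max_j|d_j|=O(h)$, and $S_2/\gamma\to\sigma_2>0$. There are three cases.

- If $\gamma_*=0$, then $\mathbb E\,\Gamma_2(\ell_2)\to0$. By Lemma 6(iii), $\Pi_2\to\infty$, and any fixed number of split pairs are asymptotically i.i.d. with law $\eta_2^{\otimes2}$. By (13), for every $k$, $S_3^2$ dominates a variable converging in law to $\sum_{l\le k}(\zeta^l)^2$. Hence $S_3\to\infty$.
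- If $0<\gamma_*<\infty$, the bridge limit and Lemma 6(i) give $\Gamma_2(\phi)\Rightarrow\int_0^1L_2(\phi,\gamma_*\sigma_2B(\alpha))\,d\alpha$. For $\phi=\hat\ell_2$ this is almost surely positive by (9). Hence $S_3\to\infty$ by (14).
- If $\gamma_*=\infty$, then $S_2\to\infty$.

By (9), $v_2$ is continuous on $[0,\infty]$, with $v_2(\infty)=c_2$. In all three cases, (11) and (15) yield
$$N\,\mathrm{Var}_\omega\Delta\to v_2(\gamma_*)+c_3+\dots+c_{n-1}.\tag{19}$$

**Step 6: conclusion.** The $H_t(k)$ are bounded and $\sum_kk\,m_{t,k}(s)\le C$. So $v(s)/s$ extends continuously to $s=0$. Its value there is $\kappa$, because
$$\mathbb E\|B\|_1=\sqrt{2/\pi}\int_0^1\sqrt{\alpha(1-\alpha)}\,d\alpha=\sqrt{\pi/32}.$$

We have $H_2(k)>0$ for every $k\ge1$. This is immediate if $c_q>0$ for some $q\ge4$. Otherwise $c_3>0$ by (A3), and the positivity noted after (17) applies to $\ell_3$. Since $\sigma_2>0$, the ratio $v(s)/s$ is positive on $[0,\infty)$.

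As $s\to\infty$, the masses $s\,m_{t,k}(s)$ concentrate on $t=2$ and large $k$, with total mass tending to one. For $0<\alpha<1$, the central limit theorem gives $|\mathcal D_{2,k}(\alpha)|\to\infty$ in probability as $k\to\infty$. By (9), $v(s)\to c_3+\dots+c_{n-1}$.

Thus $v(s)\asymp s\wedge1$, while (9) gives $v_2(\gamma)\le C(\gamma\wedge1)$. Equations (18) and (19) now both state that $N\,\mathrm{Var}_\omega\Delta\sim v(s)+v_2(\gamma)$. Dividing by $4Nh^2$ completes the proof. ∎

If the runs use independent $\xi^i_t$ at times $t\ge3$, then at those times $\Gamma_t$ is a product measure and tends to $b_t^{\otimes2}$. The analysis of time 2 is unchanged. When $s\to\infty$, Lemma 5 with $\rho=CN$ gives (19) again, as claimed in Section 3.1.

## D Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* Write $g^\pm_j=g(\tilde x^{j,\pm}_t,Y^{N,\pm}_t)$. A slot can split only if the first proposal accepted by either run is not accepted by both. Hence
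$$p_t\le\frac{\sum_j|g^+_j-g^-_j|}{\sum_j\max(g^+_j,g^-_j)}\le C\Big(|Y^{N,+}_t-Y^{N,-}_t|+\frac1N\sum_j|\tilde x^{j,+}_t-\tilde x^{j,-}_t|\Big).\tag{20}$$
Moreover,
$$\mathbb E\big[|x^{i,+}_t-x^{i,-}_t|\,\big|\,\mathcal F_t\big]\le Cp_t+\frac CN\sum_j|\tilde x^{j,+}_t-\tilde x^{j,-}_t|.$$
All other steps of Algorithm 1 are Lipschitz. By induction, the expected distances between corresponding particles, states, observations and actions are $O(h)$. In particular, $\mathbb E|\Delta|\le Ch$.

By compactness, the expected squared distances are also $O(h)$. The conditional variances computed in the proof of Lemma 5 then give $\mathbb E\mathcal E^2\le Ch/N$.

On $\{T\ge t\}$, (20) gives $p_t\le Ch$. Lemma 5 therefore applies with $\mathcal S_t=\mathcal F_t$ and $\rho=ChN$, and (6) yields $\mathrm{Var}_\omega(\Delta-\mathcal E)\le Ch/N$. Hence $\mathrm{Var}_\omega\Delta\le Ch/N$. ∎

*Proof of Corollary 3.* The conditional mean $\mathbb E[I^N_h|\omega]$ depends only on the laws of the individual runs. It is thus the same for inversion and rejection, and the previous proof bounds it by $C$. Consequently, $M\,\mathrm{Var}[I^{N,M}_h]$ is the average over $\omega$ of $\mathrm{Var}_\omega[I^N_h]$, plus $O(1)$. This proves the statement for rejection.

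For inversion, the ratio
$$\frac{N\,\mathrm{Var}_\omega\Delta-v(s)-v_2(\gamma)}{s\wedge1}$$
tends to zero for almost every $\omega$, and is bounded uniformly by (7) and the definitions of $v$ and $v_2$. Its average tends to zero by dominated convergence. Since $\inf_sv(s)/(s\wedge1)>0$ almost surely, we have $\bar v(s)\asymp s\wedge1$, and the stated equivalent follows. ∎
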